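# Splice: Boosting Weak Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for boosting generative models rely on density ratios or on a good discriminator. We ask whether a generator that can only be prompted and sampled can be boosted in total variation, in polynomial time. Call a generator *weak* if its joint output on a polynomially large batch of prompts is within distance $1-1/\mathrm{poly}$ of the truth. We prove that every weak generator can be made arbitrarily accurate, given either examples from the target or its unnormalized density. Hence weak and strong learnability coincide for promptable generators. Likewise, for self-reducible counting problems closed under products, any efficient sampler with inverse-polynomial overlap yields a fully polynomial approximation scheme. We also prove that batches are necessary. A generator of single $n$-bit strings can be correct to within $1\%$ on every prompt and every outcome, and yet improving it can take $2^{\Omega(n^{1/3})}$ operations, even with data and the exact density. With the density, $2^{O(\sqrt{n\log n})}$ operations suffice.

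## 1 Introduction

Suppose someone hands us a model that finishes half-drawn pictures of birds. We may give it a stack of unfinished pictures and look at what comes back, but it reports no probabilities. Once in a thousand calls, the stack is finished as nature would have finished it. On the other calls the model leaves out the owls, draws too many sparrows, or invents new species. Can we use it to draw birds with the right frequencies?

Voting is useless, since the wrong calls are the majority. We can, however, hide our own unfinished picture in a stack of real ones whose missing parts we know, and submit that stack many times. The real pictures tell us which mixture of the answers predicts the next stroke well. The model cannot tell which picture is ours, so the same mixture also predicts our next stroke. We draw that stroke and start over.

This paper turns that idea into a counterpart, for generative models, of Schapire's theorem that weak classifiers can be made strong [2]. Tolstikhin, Gelly, Bousquet, Simon-Gabriel and Schölkopf [1] sought such a counterpart with AdaGAN, which builds a mixture of generators trained on reweighted data. Their analysis uses two strong ingredients. The weights depend on the ratio between the model density and the data density, which requires an optimal discriminator. In addition, the error of each new component must be a fraction of the current error [1, Corollaries 2 and 3], so the base learner must itself become arbitrarily accurate. We show when both ingredients can be dropped.

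### 1.1 Boosting via Batches

We work with strings of $n$ bits. The only reweighting we use is conditioning on a prefix, or *prompt*. A generator receives $K$ prompts and returns a completion of each. Its quality is the *overlap* $\gamma$, one minus the total variation distance, between its output and $K$ independent true completions. It may miss all but a $\gamma$ fraction of the possible batches, and it may spend all but a $\gamma$ fraction of its mass on anything at all.

Algorithm 1, which we call *Splice*, builds a string one bit at a time. Each bit is drawn from an additive mixture of $L$ calls to the generator, with weights fitted on $m$ reference strings called *anchors*.

> **Algorithm 1 (Splice).**
>
> **Input:** a generator $G$, a prefix $v$, anchors $A^1,\dots,A^m$, padding batches $U^1,\dots,U^L$ of $K$ strings each, and a number of blocks $b\le K/m$.
>
> Set $x=v$. For $i=|v|+1,\dots,n$:
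>
> 1. Draw $J$ uniformly from $\{1,\dots,m\}$. The *core* is the list of the first $i-1$ bits of the anchors, with entry $J$ replaced by $x$.
> 2. For each $l\le L$, cut the strings of $U^l$ to at most $i-1$ bits. Overwrite one of the first $b$ blocks of $m$ strings, chosen uniformly, with the core, and call $G$. Let the *row* $y^l\in\{0,1\}^m$ consist of the $i$-th bits returned in that block.
> 3. Compute $\pi_J$ by rule (1) below, from the rows and the labels $z_j=A^j_i$, $j<J$.
> 4. Append to $x$ a bit that equals $1$ with probability $\pi_J$.
>
> **Output:** $x$.

Our results are as follows.

- **With data**, Splice reaches error $\varepsilon$ in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$. The generator only has to be weak on average over prompts taken from the data (Theorem 1).
- **With an unnormalized density** and no data, the generator can supply its own anchors. The time is then $\mathrm{poly}(n,1/\gamma,\log(1/\varepsilon))$ (Theorem 2).
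- **Without batches**, the cost of boosting a generator of constant error lies between $2^{\Omega(n^{1/3})}$ and $2^{O(\sqrt{n\log n})}$ (Theorems 3 and 4).

The batch size in the first two results grows only polylogarithmically in $1/\gamma$. The overlap may therefore be any inverse polynomial in the size of the batch itself.

### 1.2 Related Work

Grover and Ermon [3] and Cranko and Nock [4] boost densities multiplicatively. The guarantees in [4] assume a discriminator with an edge in every round and leave efficient sampling open. Zhong et al. [5] allow base generators with constant total variation error. They use estimated density ratios and obtain coverage of the target up to a constant factor, but not convergence to it.

The classical results closest to ours are those of Jerrum, Valiant and Vazirani [6] and Sinclair and Jerrum [7]. For a self-reducible problem, a counter that is accurate to within a polynomial factor can be made arbitrarily accurate. So can a sampler whose error is a sufficiently small inverse polynomial. Rohatgi et al. [8] adapt the Sinclair–Jerrum walk to language models with approximate value functions, and Golowich, Moitra and Rohatgi [9] prove a near-quadratic lower bound for sampling from approximate counts. We use this walk as a final step. Theorem 2 raises the admissible sampling error from $1/\mathrm{poly}$ to $1-1/\mathrm{poly}$ for problems closed under products. Theorem 3 shows that without products, no black-box reduction tolerates even a small constant error.

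Products have been used for amplification before. Boneh and Lipton [10] and Prairie and Tan [11] boost classifiers for classes closed under XOR. Cai and Hemachandra [13] recover exact counts from short lists of candidates. The idea of placing a test input among trusted inputs and refreshing the rest of the batch comes from the direct product decoder of Impagliazzo, Jaiswal, Kabanets and Wigderson [12]. In those works the desired answer is a fixed value. Two correct *samples*, in contrast, need not agree, so we fit a mixture of calls in place of a consistency check.

Direct product theorems for sampling are known for read-once branching programs [14] and for $\mathsf{NC}^0$ circuits [15]. Ours concerns general polynomial-time algorithms, but it needs prompts and so does not subsume those results.

Section 2 analyzes Splice and derives the equivalences between weak and strong generation. Section 3 treats generators without batches. The longer proofs are in Appendix A.

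## 2 Boosting with Batches

### 2.1 Preliminaries and notation

**Targets.** The target is $P=w/Z$ on $\{0,1\}^n$, where $n\ge2$, $w\ge0$ and $Z=\sum_xw(x)>0$. For a prefix $v$, let $Z(v)$ be the total weight of its completions. Call $v$ *feasible* if $Z(v)>0$. In that case $P_v$ is the law of $X\sim P$ given that $X$ begins with $v$, and $p(v)$ is the probability that the next bit is $1$.

**Overlap.** We write
$$\mathrm{ov}(Q,R)=\sum_x\min\{Q(x),R(x)\}=1-\mathrm{TV}(Q,R).$$
Overlap is concave in $Q$, and it does not decrease when the same map is applied to both distributions.

**Weak generators.** A *$K$-generator* $G$ maps prefixes $v_1,\dots,v_K$ to random completions with joint law $G(v_1,\dots,v_K)$. Calls are independent. We call $G$ *$\gamma$-weak* if
$$\mathrm{ov}\big(G(v_1,\dots,v_K),\,P_{v_1}\otimes\dots\otimes P_{v_K}\big)\ge\gamma$$
for all feasible prefixes. We call it *$\gamma$-weak on average* if, for each $0\le i<n$, the left side has expectation at least $\gamma$ when the prefixes are the first $i$ bits of $K$ independent examples from $P$.

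**Cost.** A call to $G$ or an evaluation of $w$ counts as one operation. Weights are rationals of polynomial length. We neglect the exponentially small error of simulating rational probabilities with fair coins. The letter $C$ denotes a sufficiently large absolute constant.

### 2.2 Mixtures of Calls

A distribution that overlaps a product has a component whose marginals are nearly correct. This is the standard entropy argument from parallel repetition [17].

**Lemma 1.** *If $\mathrm{ov}(Q,R_1\otimes\dots\otimes R_b)\ge\gamma$, there is a distribution $\nu$ with $Q\ge\gamma\nu$ whose marginals satisfy $\sum_j\mathrm{KL}(\nu_j\|R_j)\le\ln(1/\gamma)$. If all $R_j$ equal $R$, the law $\bar Q$ of a uniformly chosen coordinate satisfies $\bar Q\ge\gamma\bar\nu$ for a distribution $\bar\nu$ with $\mathrm{KL}(\bar\nu\|R)\le\ln(1/\gamma)/b$.*

**Proof.** Let $\nu$ be proportional to $\min\{Q,\bigotimes_jR_j\}$. Then $\gamma\nu$ lies below both distributions, so $\mathrm{KL}(\nu\|\bigotimes_jR_j)\le\ln(1/\gamma)$. This divergence equals $\mathrm{KL}(\nu\|\bigotimes_j\nu_j)+\sum_j\mathrm{KL}(\nu_j\|R_j)$, which gives the first claim. For the second, average the marginals and use convexity. ∎

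Fix an accuracy $\zeta\in(0,1)$ and put
$$L=\Big\lceil\frac4{\gamma\zeta^2}\Big\rceil,\qquad m=\Big\lceil\frac{32\ln L}{\zeta^4}\Big\rceil,\qquad\eta=\sqrt{\frac{8\ln L}m}.$$
Given rows $y^1,\dots,y^L\in\{0,1\}^m$ and labels $z_1,z_2,\ldots\in\{0,1\}$, define successively
$$\alpha_{j,l}\propto\exp\Big(\eta\sum_{k<j}(z_k-\pi_k)\,y^l_k\Big),\qquad\pi_j=\sum_{l=1}^L\alpha_{j,l}\,y^l_j,\tag{1}$$
where $\sum_l\alpha_{j,l}=1$. We allow $\pi_j\in[0,1]$ to be rounded by up to $1/m$. This is the exponentiated gradient rule of Kivinen and Warmuth [16]. It recovers the true probabilities even when almost all rows are wrong.

**Lemma 2.** *Let $R=\bigotimes_{j\le m}\mathrm{Ber}(p_j)$. Let the rows be i.i.d. from a law with overlap at least $\gamma/2$ with $R$, and let $z\sim R$ be independent of them. Then $\frac1m\sum_j\mathbb E|\pi_j-p_j|\le\zeta$.*

**Proof.** By Lemma 1, we may regard each row as *good* with probability $\gamma/2$, independently, with good rows having law $\nu$. By Pinsker's inequality in each coordinate, the mean of $\nu$ is within squared Euclidean distance $\frac12\ln(2/\gamma)$ of $p$.

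Let $N$ be the number of good rows and $\bar y$ their average, with $\bar y=y^1$ if $N=0$. Given $N$, the expectation of $\|\bar y-p\|^2$ is at most $\frac12\ln(2/\gamma)+m/(N+1)$. A binomial variable satisfies $\mathbb E[1/(N+1)]\le1/\mathbb EN$. Therefore
$$\mathbb E\|\bar y-p\|^2\le\tfrac12\ln(2/\gamma)+\frac{2m}{\gamma L}.$$

In each round $j$, the gains $(z_j-\pi_j)y^l_j$ lie in an interval of length $1$. For such gains, exponential weights with our choice of $\eta$ has regret at most $\sqrt{m\ln L/2}$ against every row [18, Theorem 2.2], and hence against every average of rows. Allowing for rounding,
$$\sum_j(z_j-\pi_j)(\bar y_j-\pi_j)\le\sqrt{m\ln L/2}+1.$$
The label $z_j$ is independent of $(\pi_j,\bar y_j)$, so in expectation it can be replaced by $p_j$. Since $2\langle p-\pi,\bar y-\pi\rangle\ge\|p-\pi\|^2-\|p-\bar y\|^2$, we get
$$\frac1m\mathbb E\|p-\pi\|^2\le\sqrt{\frac{2\ln L}m}+\frac{2+\frac12\ln(2/\gamma)}m+\frac2{\gamma L}\le\frac{\zeta^2}4+\frac{\zeta^2}4+\frac{\zeta^2}2.$$
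The Cauchy–Schwarz inequality finishes the proof. ∎

### 2.3 From Bits to Strings

Fix a feasible $v$, and let $S$ denote the anchors and the padding. A *run* of Splice is the record of all its random choices, rows and bits. Let $\mathbb P$ be its law given $S$. Let $\mathbb P^*$ be the law obtained when step 4 uses the true probability $p(x)$, so that the output has law $P_v$. Write $\pi^{(i)}$ for the number computed in round $i$, and set
$$\Delta(S)=\sum_i\mathbb E^*\big|\pi^{(i)}-p(x_{<i})\big|.$$

**Lemma 3.** *We have $\mathrm{TV}(\mathbb P,\mathbb P^*)\le\Delta(S)$. If the anchors are i.i.d. from $P_v$ and independent of the padding, the $i$-th term of $\Delta(S)$ has expectation*
$$\frac1m\sum_j\mathbb E|\pi_j-p(c_j)|,$$
*where the core $c$ and the labels $z$ are the first $i-1$ bits and the $i$-th bits of $m$ independent examples from $P_v$.*

**Proof.** Couple the two runs so that they agree until they draw different bits, and couple each pair of bits optimally. The first disagreement occurs in round $i$ with probability at most the $i$-th term of $\Delta(S)$.

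For the second claim, condition on $J=j$. Under $\mathbb P^*$ the output is an independent example from $P_v$. Substituting it for the $j$-th anchor therefore leaves the joint law of the anchors unchanged. Now average over $j$. ∎

### 2.4 Weak to Strong Learnability

**Theorem 1.** *Let $\gamma,\varepsilon\in(0,\frac12]$ and $K\ge C(n/\varepsilon)^5\ln^2(n/(\gamma\varepsilon))$, and let $G$ be a $K$-generator that is $\gamma$-weak on average. Take $\zeta=\varepsilon/(2n)$ and $b=\lceil8\ln(1/\gamma)/\zeta\rceil$. Let the anchors and padding be a sample $S$ of $m+LK$ independent examples from $P$. Then the output law $M_S$ of Splice, started from the empty prefix, satisfies*
$$\mathbb E_S\,\mathrm{TV}(M_S,P)\le\varepsilon.$$
*Each output takes $nL$ calls and time $\mathrm{poly}(K,1/\gamma)$.*

**Proof.** Fix a round $i$. Let $R$ be the law of the first $i$ bits of $m$ independent examples, viewed as a pair consisting of a core and a row.

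Cut $K$ independent examples to $i-1$ bits, call $G$, and keep the first $i$ bits of the first $bm$ outputs. The prompts have the true law, so the joint overlap is the expectation of the overlap given the prompts. The result therefore has overlap at least $\gamma$ with $R^{\otimes b}$. For a core as in Lemma 3, step 2 of Splice produces a pair with the law $\bar Q$ of a uniformly chosen block of this result.

Take $\bar\nu$ from Lemma 1 and put $r=\bar\nu/R$. Since $r\ln r-r+1\ge\frac12(1-r)_+^2$,
$$\mathbb E_R(1-r)_+^2\le\frac{2\ln(1/\gamma)}b\le\frac\zeta4.$$
The core has the same law under $\bar Q$ and $R$. Hence, for each feasible core $c$,
$$\mathrm{ov}\big(\bar Q(\cdot\mid c),R(\cdot\mid c)\big)\ge\mathbb E_R[\min\{\gamma r,1\}\mid c]\ge\gamma\big(1-\mathbb E_R[(1-r)_+\mid c]\big).$$
By the inequalities of Jensen and Markov, this is at least $\gamma/2$ outside a set of cores of probability at most $\zeta$.

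Given the core, the rows are i.i.d., because they use independent padding. They are independent of the labels, which $G$ never sees. By Lemmas 2 and 3, each term of $\Delta(S)$ has expectation at most $2\zeta$. Summing over the $n$ rounds proves the theorem. ∎

**Remark 1.** The distance is measured with the sample $S$ held fixed, so the theorem cannot be satisfied by replaying training examples. No discriminator is assumed, and the conclusion holds against all tests, efficient or not.

Call a class of distributions *weakly learnable* if there are a constant $c$ and a learner with the following property. Given $K$ and examples from any $P$ in the class, it outputs in time $\mathrm{poly}(n,K)$ a circuit for a $K$-generator. For each prompt length, the average overlap of this generator is at least $(nK)^{-c}$, in expectation over training.

Call the class *strongly learnable* if, given $\varepsilon$, some learner outputs in time $\mathrm{poly}(n,1/\varepsilon)$ a $1$-generator with expected average overlap at least $1-\varepsilon$ for each prompt length. This includes the empty prompt.

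**Corollary 1.** *A class is weakly learnable if and only if it is strongly learnable.*

**Proof.** A strong learner with $\varepsilon=1/(2K)$, applied separately to each prompt, has expected overlap at least $1/2$.

Conversely, we may assume $c\ge1$. Take $K$ to be a large constant multiple of $(n/\varepsilon)^6$ and $\gamma=(nK)^{-c}$, so that the condition of Theorem 1 holds. By concavity, the procedure "train a generator and call it" is $\gamma$-weak on average. Train an independent generator for each of the $L$ rows and include these generators in $S$. The proof of Theorem 1 is unchanged. When Splice starts from the first $i$ bits of a fresh example, its expected error is bounded by the last $n-i$ terms of the same sum. ∎

### 2.5 Weak to Strong Sampling

We now take away the data and allow evaluations of $w$ instead. The anchors must come from the weak generator, and most of them will be bad. Splice, however, knows the probability of every bit it draws, so its output can be given an importance weight. Bad anchors rarely make this weight much too large, while good anchors often make it about right.

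**Theorem 2.** *Let $\gamma,\varepsilon\in(0,\frac12]$ and $K\ge Cn^4\ln^2(n/\gamma)$. Given a $\gamma$-weak $K$-generator and evaluations of $w$, one can sample within total variation distance $\varepsilon$ of $P$ in time $\mathrm{poly}(K,1/\gamma,\ln(1/\varepsilon))$.*

**Proof.** The proof is given in Appendix A.1. ∎

Consider a family of instances $I$, each defining a polynomial-time computable weight on $n\le|I|$ bits and a distribution $P_I$. Say the family is *closed under conditioning and products* if the following holds. From $I$ and feasible $v_1,\dots,v_K$, one can compute in polynomial time an instance $I'$ and an efficient map sending $P_{I'}$ to $\bigotimes_j(P_I)_{v_j}$.

The hard-core model on bipartite graphs has this property, by vertex deletion and disjoint union. So does the random-cluster model on multigraphs, by deletion, contraction and disjoint union. For such families, the statement no longer needs to mention prompts or batches.

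**Corollary 2.** *For a family closed under conditioning and products, the following are equivalent.*

1. *For some $c$, a polynomial-time sampler is within distance $1-|I|^{-c}$ of $P_I$ on all instances.*
2. *Some sampler is within distance $\varepsilon$ of $P_I$ in time $\mathrm{poly}(|I|,\ln(1/\varepsilon))$.*
3. *The partition function has a fully polynomial randomized approximation scheme (FPRAS).*

**Proof.** The equivalence of 2 and 3 is the standard one for self-reducible problems [6, 7]. Samplers for all conditionals give an FPRAS for every $Z(v)$, and an FPRAS for every $Z(v)$ gives samplers. As usual, item 3 is understood to include these conditioned partition functions. Clearly 2 implies 1.

Assume 1, and let $|I'|\le(K|I|)^d$. Running the sampler on $I'$ gives a $K$-generator with overlap at least $(K|I|)^{-cd}$. On infeasible prompts we stop it at its time bound and complete arbitrarily. Take $\gamma=|I|^{-5cd-1}$ and $K=\lceil Cn^4\ln^2(n/\gamma)\rceil$. For large $|I|$ the overlap is at least $\gamma$, and Theorem 2 applies. ∎

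**Remark 2.** This is an all-or-nothing law for sampling. For example, if independent sets in bipartite graphs have no FPRAS, then for every $c$, every efficient sampler has overlap below $|I|^{-c}$ with the uniform distribution on infinitely many instances.

## 3 Boosting without Batches

### 3.1 Lower Bound

A generator that answers prompts separately, each with constant error, can have exponentially small overlap on a batch. Section 2 does not cover it. The next theorem shows that no efficient black-box method does. It holds when the generator misses no mode and produces no invalid string, and when the booster has both data and the exact density.

**Theorem 3.** *Let $a\ge10$ and $t\ge\log_2a$ be integers, and let $n\ge Ca^7t^3$. There are a number $\delta\ge0.4/a$, a random set $\Omega\subset\{0,1\}^n$ of fixed size, and a $1$-generator $G$ for the uniform distribution $P$ on $\Omega$, such that:*

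1. *For every feasible $v$, we have $e^{-3/a}P_v\le G(v)\le e^{3/a}P_v$ pointwise. Moreover $\mathrm{TV}(G(\varnothing),P)=\delta$.*
2. *Consider any algorithm that receives at most $2^t$ examples from $P$ and makes at most $2^t$ calls to $G$ and membership queries to $\Omega$. Its output law $M$, given $\Omega$, $G$ and the examples, satisfies*
$$\mathbb E\,\mathrm{TV}(M,P)\ge\delta-2^{-t}.$$

**Proof.** The proof is given in Appendix A.2. ∎

For fixed $a$, then, $2^{\Omega(n^{1/3})}$ operations do essentially no better than a single call to $G$. The construction hides the weight of each branch behind many random walks. The booster can push a walk up by asking the generator, or down by choosing bits itself. We skew the walks so that, however these two moves are interleaved, each walk has a constant chance of forgetting where it started.

**Remark 3.** Bounded reweightings such as those of AdaGAN do not evade the bound. Suppose the booster builds a weight function with values in $[0,1]$ and mean at least $\beta$. Rejection sampling from $G$ then generates the reweighted target to within a factor $e^{\pm6/a}$, using $O(1/\beta)$ calls on average. Access to such components is thus already part of the model.

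**Remark 4.** Batches must be polynomially large. Take $a=\lceil n^{0.13}\rceil$ and $t=\Theta(n^{0.03})$. Since $\mathrm{KL}(G(v)\|P_v)\le(e^{3/a}-1)^2$, independent calls form an $\lfloor n^{1/4}\rfloor$-generator with overlap $1-o(1)$. This generator cannot be boosted in polynomial time.

### 3.2 Upper Bounds

Without batches, missing modes can still be recovered cheaply. Consider the following *restart sampler*, started at a prefix $u$.

1. Draw $y\sim G(u)$. Output $y$ with probability $1/2$, or with certainty if this is call number $n+1$.
2. Otherwise draw $i$ uniformly from $\{1,\dots,n\}$. If $i>|u|$, replace $u$ by $y_{<i}$ followed by a fair bit. Return to step 1.

It uses neither data nor densities, and it makes at most two calls on average.

**Theorem 4.** *Let $G$ be a $\gamma$-weak $1$-generator, and put $d=(2/\gamma)\ln(8n/\gamma)$.*

1. *For each feasible $v$, the output law $M_v$ of the restart sampler satisfies $\mathrm{KL}(P_v\|M_v)\le d$.*
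2. *Given evaluations of $w$, one can sample within distance $\varepsilon$ of $P$ in time $e^{O(\sqrt{nd})}\,\mathrm{polylog}(1/\varepsilon)$.*

**Proof.** The proof is given in Appendix A.3. ∎

## 4 Conclusion

A promptable generator with inverse-polynomial overlap on batches can be made arbitrarily accurate in polynomial time, without its density and without a discriminator. When the guarantee covers only one sample at a time, recovering missing modes is easy, but correcting their weights has cost $2^{n^{\Theta(1)}}$.

Two quantitative questions remain open. The first is the true exponent of this cost, which lies between $1/3$ and $1/2$. The second is the smallest batch size for which Theorem 2 holds, which lies between $n^{1/4}$ and $n^{4+o(1)}$. We have not optimized our polynomials, and we make no claim that Splice is practical as it stands.

## A Proofs

### A.1 Proof of Theorem 2

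We need the Sinclair–Jerrum reduction [7] in the following form, and include its short proof.

**Lemma 4.** *Suppose that for each prefix $v$ we can draw $W_v\ge0$ with $\mathbb EW_v\le Z(v)$ and $\Pr(W_v\ge Z(v)/4)\ge\theta$. Then we can sample within distance $\varepsilon$ of $P$ using $\mathrm{poly}(n,1/\theta,\ln(1/\varepsilon))$ draws, evaluations of $w$ and other operations.*

**Proof.** Put $\Lambda=4/\theta$. Markov's inequality gives $\Pr(W_v>\Lambda Z(v))\le\theta/4$. Let $\hat Z(v)$ be the $\lceil\theta r/2\rceil$-th largest of $r=\lceil C(n+\ln(1/\varepsilon))/\theta\rceil$ draws, and set $\hat Z=w$ on full strings. By Chernoff bounds and a union bound, with probability at least $1-\varepsilon/2$,
$$Z(v)/\Lambda\le\hat Z(v)\le\Lambda Z(v)\qquad\text{for all }v.$$
Assume this holds. Each value is computed when it is first needed, and then stored.

On the tree of feasible prefixes, give the edge from $v$ to its parent $v^-$ the conductance $\hat Z(v)$. Consider the lazy random walk, whose stationary law $\mu$ is proportional to weighted degree. The total degree is $\Sigma\le2n\Lambda Z$. On the leaves, $\mu$ is proportional to $w$ and has mass at least $1/(2n\Lambda)$. The root has mass at least $1/(2n\Lambda^2)$.

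The degrees in the subtree of a nonempty prefix $v$ sum to at most $2n\Lambda Z(v)\le2n\Lambda^2\hat Z(v)$. By Cauchy–Schwarz along paths from the root, every function $f$ satisfies
$$\mathrm{Var}_\mu f\le\sum_u\mu(u)\big(f(u)-f(\varnothing)\big)^2\le4n^2\Lambda^2\sum_{v\ne\varnothing}\frac{\hat Z(v)}{2\Sigma}\big(f(v)-f(v^-)\big)^2.$$
The last sum is the Dirichlet form, so the spectral gap is at least $1/(4n^2\Lambda^2)$. The walk from the root is therefore within distance $\xi$ of $\mu$ after $O(n^2\Lambda^2\ln(n\Lambda/\xi))$ steps.

Run $k=\lceil2n\Lambda\ln(4/\varepsilon)\rceil$ independent walks with $\xi=\varepsilon/(4k)$, and output the first endpoint that is a leaf. Imperfect mixing and the absence of a leaf each contribute at most $\varepsilon/4$ to the error. ∎

**Proof of Theorem 2.** Take $\zeta=1/(16n)$ and $b=\lceil8\ln(1/\gamma)\rceil$. To draw $W_v$, call $G$ on $K$ copies of $v$. Use one of the first $b$ blocks of outputs, chosen uniformly, as anchors. Run Splice from $v$, with all padding strings equal to $v$. If it outputs $x$, set
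$$W_v=\frac{w(x)}{\prod_i(\pi^{(i)})^{x_i}(1-\pi^{(i)})^{1-x_i}}.$$
If $v$ is infeasible, then $W_v=0$ and the conditions of Lemma 4 hold. Suppose that $v$ is feasible.

For any fixed anchors, $W_v/Z(v)$ equals $\mathbb P^*/\mathbb P$ on every run of positive $\mathbb P$-probability. Hence $\mathbb EW_v\le Z(v)$. Moreover, by Lemma 3,
$$\tfrac12\,\mathbb P\big(W_v<Z(v)/2\big)\le\mathbb E\big(1-W_v/Z(v)\big)_+=\mathrm{TV}(\mathbb P,\mathbb P^*)\le\Delta(S).\tag{2}$$
Call the anchors *good* if $\Delta(S)\le1/4$.

Suppose for a moment that the anchors are i.i.d. from $P_v$. Then all prompts are feasible under $\mathbb P^*$. Given the core, the rows are i.i.d., independent of the labels, and have overlap at least $\gamma$ with the true law. Lemmas 2 and 3 give $\mathbb E\Delta(S)\le n\zeta=1/16$. So good anchors have $P_v^{\otimes m}$-probability at least $3/4$.

By Lemma 1, the actual law of the anchors dominates $\gamma\bar\nu$, where $\mathrm{KL}(\bar\nu\|P_v^{\otimes m})\le1/8$. Pinsker's inequality gives $\mathrm{TV}(\bar\nu,P_v^{\otimes m})\le1/4$. The actual anchors are thus good with probability at least $\gamma/2$. By (2), $\Pr(W_v\ge Z(v)/2)\ge\gamma/4$. Apply Lemma 4 with $\theta=\gamma/4$. ∎

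### A.2 Proof of Theorem 3

We first build a Markov chain that forgets its past under every steering rule. We then show that its first step is hard to detect, and finally encode the chain in a set of strings.

#### The chain

Put $\lambda=1+1/a$ and $\phi=1/(1+\lambda+\lambda^2)$. Each state other than the root has an integer *height* $h$ and a *value* $V=\lambda^h$. The root has value $(\lambda+\lambda^{-1})/2$ and moves to height $\pm1$ with equal probabilities.

Every transition kernel $T$ below preserves the value in expectation. Hence
$$T^*(\omega,\omega')=T(\omega,\omega')\,V(\omega')/V(\omega)$$
is also a kernel. We call $T$ *plain* and $T^*$ *tilted*. There are two kinds of steps.

| Sign | Increments | Plain probabilities | Tilted probabilities |
|---|---|---|---|
| $+$ | $+2,\ -1$ | $\phi,\ 1-\phi$ | $\lambda^2\phi,\ 1-\lambda^2\phi$ |
| $-$ | $-2,\ +1$ | $\lambda^2\phi,\ 1-\lambda^2\phi$ | $\phi,\ 1-\phi$ |

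Both preserve the value, because $1-\phi=\lambda(1-\lambda^2\phi)$. All probabilities in the table are at least $0.3$. A step of sign $+$ has mean $d_0=-(\lambda+2)\phi/a$ when plain and $d_1=(2\lambda+1)\phi/a$ when tilted. Thus
$$|d_0|,|d_1|\le\frac1a,\qquad\frac{d_0+d_1}2=\frac{\phi}{2a^2}\ge\mu:=\frac1{8a^2}.\tag{3}$$

After its first transition, the chain passes through $s=3000a(2t+3)$ *stages*. Set
$$g=36a^2,\quad H_j=j(g+1),\quad\ell=64a^2H_s,\quad N_0=64a\ell,\quad N=N_0+\ell+2.$$
Stage $j$ has transitions $0,\dots,N$.

- Transition $0$ keeps the height and chooses a sign and a time $\tau\in\{1,\dots,N_0\}$ uniformly.
- Transition $k\ge1$ makes a step of the chosen sign if $k\ge\tau$ and $|h|<H_j$. Otherwise it keeps the height.
- The last transition also discards the sign and $\tau$.

By induction, stage $j$ is entered with $|h|\le H_j-g$ and left with $|h|\le H_j+1=H_{j+1}-g$. The chain has $D=1+s(N+1)$ transitions in all.

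**Lemma 5.** *Fix a stage and any pattern $\sigma$ that declares each of its transitions plain or tilted. There is a height $y_\sigma$ at which the stage ends with probability at least $\kappa=1/(3000a)$, whatever the entering height.*

**Proof.** The stage is unchanged if we negate heights, swap the two signs, and swap plain with tilted. So we may assume that at least half of the transitions $1,\dots,N_0$ are tilted. We show that $y_\sigma=H_j$ works.

Let $e_k=d_{\sigma_k}-\mu/2$, where $\sigma_k=1$ means tilted. By (3), $|e_k|\le2/a$ and $\sum_{k\le N_0}e_k\ge\mu N_0/2$. Call $\tau\le N_0$ *good* if $e_\tau+\dots+e_{\tau+r-1}\ge0$ for all $1\le r\le\ell$.

Scan the times from $1$ until passing $N_0$. At a good time, advance by one. At any other time, skip an interval of length at most $\ell$ with negative sum. This partitions $\{1,\dots,N'\}$, for some $N_0\le N'<N_0+\ell$, into good times and negative intervals. Therefore
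$$\frac2a\,\#\{\text{good times}\}\ge\frac{\mu N_0}2-\frac{2\ell}a=\frac{\mu N_0}4,$$
and $\tau$ is good with probability at least $1/(64a)$.

Condition on sign $+$ and on a good $\tau$, and ignore the barriers $\pm H_j$ for the moment. After $r\le\ell$ steps, the displacement is at least $\mu r/2+\xi_r$, where $\xi_r$ is the sum of the centered increments. Each increment ranges over an interval of length $3$, and $9/(8g^2)=\mu/(4g)$. By Hoeffding's lemma, $\exp(-(\xi_r+\mu r/4)/g)$ is a supermartingale. By the maximal inequality, it stays below $e$ with probability at least $1/2$.

On that event, the height after $r$ steps exceeds $-H_j+\mu r/4$ for all $r\le\ell$. Now $\mu\ell/4=2H_s$, and upward steps have size $2$. So with probability at least $1/2$, the walk reaches $H_j-2$ or $H_j-1$ within $\ell$ steps without touching a barrier.

From there, the step $+2$ or the steps $-1,+2$ lead exactly to $H_j$, where the walk stays. This has conditional probability at least $0.09$. Finally, $\frac12\cdot\frac1{64a}\cdot\frac12\cdot0.09\ge\kappa$. ∎

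#### Hiding the first step

The *ideal tree* has depth $D$, and each internal node has $B$ plain and $B$ tilted children. Given the state of a node, its children receive independent states from $T$ or $T^*$, according to their kind.

**Lemma 6.** *Suppose an algorithm adaptively reads the heights of at most $q$ leaves of the ideal tree and then names a plain child of the root. That child has height $+1$ with probability at most $\frac12+q(1+\kappa)^{-s}$.*

**Proof.** Let level $0$ consist of the children of the root, and level $j$ of the nodes at the end of stage $j$. We simulate any algorithm that reads level $j$ by one that reads level $j-1$.

Given the heights at level $j-1$, the subtrees below that level are independent of each other and of everything above. For a node $u$ at level $j-1$, answer the reads below $u$ as follows.

- At the first read, let $\sigma$ be the pattern along the path from $u$ to the requested node. Toss a coin with probability $\kappa$ of heads. On heads, answer $y_\sigma$ without reading $u$. On tails, read $u$ and sample from the true law with mass $\kappa$ removed at $y_\sigma$, renormalized. Lemma 5 makes this possible.
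- At any later read, read $u$ if this has not yet been done. Then sample from the true law given the height of $u$ and the earlier answers below $u$.

For every assignment of heights to level $j-1$, the answers have the correct joint law.

Let $n_u$ be the number of reads below $u$. Let $I_u$ indicate that $u$ is read, and let $C_u$ indicate that its coin is tossed and shows heads. After heads, $u$ is read only if there is a second request, so $n_u\ge I_u+C_u$. Also $\mathbb EC_u=\kappa\Pr(n_u\ge1)\ge\kappa\,\mathbb EI_u$. Hence $\mathbb EI_u\le\mathbb En_u/(1+\kappa)$.

After $s$ such simulations, we have an algorithm that reads at most $q(1+\kappa)^{-s}$ nodes of level $0$ in expectation. The joint law of its output and the level-$0$ heights is unchanged. When it reads nothing, the named child has height $+1$ with probability $1/2$. ∎

#### The set and the generator

Put $q=2^{t+2}$. Let $B$ be the least multiple of $2N_0(3a^2+3a+1)$ that is at least $5q^2D\,2^{t+1}$. Since $\phi=a^2/(3a^2+3a+1)$ and $\lambda^2\phi=(a+1)^2/(3a^2+3a+1)$, every number $B\,T(\omega,\omega')$ is an integer.

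Build a $B$-ary *real tree* of depth $D$. A node in state $\omega$ has exactly $B\,T(\omega,\omega')$ children in state $\omega'$. They receive the names $0,\dots,B-1$ in uniformly random order, independently at each node.

Read a string as $D$ names of $\lceil\log_2B\rceil$ bits each, followed by a tail. Put $H=H_s+1$. The string belongs to $\Omega$ if all its names are less than $B$ and its tail, as an integer, is less than $(a+1)^{H+h}a^{H-h}$, where $h$ is the height of the named leaf.

We have $H=O(a^3t)$, $D=O(a^7t^2)$ and $\log B=O(t)$, so $Ca^7t^3$ bits suffice. At each depth, the number of strings of $\Omega$ below a node is a fixed multiple of its value. In particular $|\Omega|$ is not random, and $P$ chooses each child with probability proportional to its value.

On a feasible prompt, $G$ completes the first unfinished name, if there is one, uniformly among the valid possibilities. It then draws the rest of the string exactly from the conditional law under $P$. On an infeasible prompt it appends zeros. The values of siblings differ by a factor of at most $\lambda^3\le e^{3/a}$, which gives the pointwise bounds. At the root,
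$$\mathrm{TV}(G(\varnothing),P)=\delta:=\frac12-\frac1{1+\lambda^2}\ge\frac{0.4}a.$$
This proves part 1.

#### Proof of part 2

Draw the training examples first, and treat the final output as one more membership query. There are then at most $q$ operations. An operation involving an invalid name reveals nothing.

Every other operation follows one path from the root to a leaf. Some edges are *plain*, meaning that the child is named by the algorithm or chosen uniformly by $G$. The remaining edges are *tilted*, meaning that the child is chosen in proportion to its value. The answer depends only on the names, the height of the leaf and independent randomness.

We imitate these operations on the ideal tree. A tilted edge now picks a uniformly random name. When a name is first used at a node, it is tied permanently to the plain or the tilted child with that index, according to the kind of the edge. This imitation reads at most $q$ leaves and no other states.

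To compare the two experiments, condition on the whole past, including the states of all visited nodes. Suppose the current node has state $\omega$ and $k\le q$ visited children, of which $k_{\omega'}$ are in state $\omega'$. In the real tree, the remaining states are arranged uniformly among the unused names.

- A plain edge to an unused name finds state $\omega'$ with probability at least $T(\omega,\omega')-k_{\omega'}/B$. This law is within distance $k/B$ of the ideal one. A plain edge to a used name behaves identically in both experiments.
- A tilted edge finds a given unused name, in state $\omega'$, with probability
$$\frac{B\,T(\omega,\omega')-k_{\omega'}}{B-k}\cdot\frac{V(\omega')}{B\,V(\omega)}\ge\frac{T^*(\omega,\omega')-2k_{\omega'}/B}B.$$
The ideal probability is $T^*(\omega,\omega')/B$. The two laws thus have overlap at least $(1-k/B)(1-2k/B)\ge1-3k/B$.

There are at most $qD$ edges in all. So the experiments can be coupled to agree, except with probability at most $3q^2D/B$.

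Let $F$ be the set of strings whose first name is invalid, has height $-1$, or is the first name of a training example. Then $P(F)\le1/(1+\lambda^2)+2q/B$.

Only training examples leave the root by a tilted edge. In the ideal experiment, an output outside $F$ therefore names a plain child of the root with height $+1$. Lemma 6 and the coupling give
$$\mathbb E\,\mathrm{TV}(M,P)\ge\mathbb E[M(F)-P(F)]\ge\delta-q(1+\kappa)^{-s}-\frac{5q^2D}B.$$
Since $(1+\kappa)^{1/\kappa}\ge2$, each of the two subtracted terms is at most $2^{-t-1}$. ∎

### A.3 Proof of Theorem 4

**Part 1.** For feasible $u$, write $G_u(z)$ and $P_u(z)$ for the probabilities, under $G(u)$ and $P_u$, that the output begins with $z$. For $x\sim P_u$, let $\tau$ be the first $i>|u|$ such that
$$G_u(x_{\le i})<\frac\gamma2P_u(x_{\le i}),$$
and let $E$ be the set of strings for which such an $i$ exists. This set is a disjoint union of cylinders on which the inequality holds, so its probability under $G(u)$ is at most $\gamma/2$. The overlap is at most this probability plus $P_u(E^c)$. Hence $P_u(E^c)\ge\gamma/2$.

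Now draw $x\sim P_v$ and start from $u=v$. As long as $\tau$ exists, replace $u$ by $x_{\le\tau}$. Since $\tau$ is a stopping time, $x$ has law $P_u$ given the prefixes visited so far. The number $N\le n+1$ of visited prefixes therefore has mean at most $2/\gamma$.

By the minimality of $\tau$, the restart sampler moves from $u$ to $x_{\le\tau}$ with probability at least
$$\frac{G_u(x_{<\tau})}{4n}\ge\frac\gamma{8n}P_u(x_{\le\tau}).$$
From the last prefix it outputs $x$ with probability at least $\frac\gamma4P_u(x)$. Multiplying these bounds gives $M_v(x)\ge(\gamma/(8n))^NP_v(x)$. Taking logarithms and expectations proves part 1.

**Part 2.** If $d\ge n$, enumerate all strings. Otherwise, extend a prefix $v$ in blocks of $\lceil\sqrt{nd}\rceil$ bits, the last of which may be shorter.

To draw a block of length $k$ after the current prefix $u$, take $2^k$ samples from $M_u$. Let $N_z$ count those whose next block is $z$, and choose $z$ with probability $\pi(z)=(N_z+1)/2^{k+1}$. Let $W_v$ be the weight of the final string divided by the product of the chosen probabilities. For infeasible $v$ this is $0$, so assume that $v$ is feasible.

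Let $\mathbb P$ be the law of this process, and $\mathbb P^*$ its law when the blocks are drawn from the true conditionals. As before, $W_v/Z(v)=\mathbb P^*/\mathbb P$. Hence $\mathbb EW_v\le Z(v)$ and $\mathbb E^*[Z(v)/W_v]\le1$.

The binomial bound used in Lemma 2 gives $\mathbb E[1/\pi(z)]\le2/M_u(uz)$, where $M_u(uz)$ is the probability that the output begins with $uz$. By Jensen's inequality, data processing and part 1, each block contributes at most $d+\ln2$ to $\mathbb E^*\ln(W_v/Z(v))$. The total is at most $e_0:=4\sqrt{nd}$.

The negative part of this logarithm has $\mathbb P^*$-mean at most $\mathbb E^*[Z(v)/W_v]\le1$. Two applications of Markov's inequality now give
$$\mathbb P^*\big(W_v>e^{2e_0+2}Z(v)\big)\le\tfrac12,\qquad\mathbb P^*\big(W_v<Z(v)/4\big)\le\tfrac14.$$
The remaining event has $\mathbb P^*$-probability at least $1/4$, and on it $\mathbb P^*/\mathbb P\le e^{2e_0+2}$. Therefore $\mathbb P(W_v\ge Z(v)/4)\ge e^{-2e_0-2}/4$. Each draw of $W_v$ takes time $e^{O(\sqrt{nd})}$, and Lemma 4 completes the proof. ∎
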